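\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Pricing Fresh Data at Cost Plus a Fee:\\
A Short Proof of Finite-Horizon Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fresh data market of Zhang, Arafa, Huang, and Poor, one source sells
updates over a finite horizon to one destination, whose cost depends on the
age of information (AoI). All costs are known, and ties are resolved in the
source's favor. Their main theorem states that quantity-based pricing
maximizes the source's profit among all schemes that depend on both time and
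quantity. We give a shorter proof using the classical cost-plus-fee tariff:
each update is sold at its incremental operational cost, and a fee is added
to the first one. A single inequality then shows both that the destination
accepts these prices and that no other prices earn more. It also shows that
the outcome minimizes the social cost. The proof determines neither the
timing nor the number of updates, and it uses no convexity. It needs only an
aggregate AoI cost that is bounded below and continuous in the update times,
and an operational cost that starts at zero and is nondecreasing and
unbounded. Separately, for increasing convex AoI costs, we prove without
induction their result that optimal time-dependent pricing sells at most one
update when the operational cost is strictly increasing.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The worth of a data update depends on when it arrives. A traffic report is of
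little use a moment after the previous one, and may be valuable an hour
later. The \emph{age of information} (AoI), which is the time since the
latest update, captures this effect \cite{Kaul}. One might therefore expect a
seller of updates to gain from prices that vary over time.

Zhang, Arafa, Huang, and Poor \cite{ZAHP19} showed that, for one source and
one destination with known costs and a finite horizon, there is no such gain
once prices may depend on the number of updates. Their main theorem
\cite[Theorem~3]{ZAHP19} says that the best \emph{quantity-based} scheme is
as profitable as any scheme that depends on both time and quantity.

Their argument first solves the quantity-based game. It finds the spacing of
the updates, finds their number, and builds prices that steer the destination
to that number. The theorem itself mentions neither the spacing nor the
number, which suggests the following question.

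\begin{question}
Can quantity-based pricing be proved optimal without solving the
destination's scheduling problem?
\end{question}

\subsection{Solution Approach and Contributions}

The prices in \cite{ZAHP19} are fitted to the destination's AoI cost. We fit
them to the source's operational cost instead, as in the classical two-part
tariff and sell-out contract \cite{Oi,OS,BW}. The source passes its cost on
to the destination and adds a fee. Its profit is then the same for every
nonempty schedule, so it has no need to steer the destination. The only thing
left to check is that the destination is willing to buy.

The tariff is not new, and neither is the upper bound on profit that it
meets \cite{ZAHP19,ZAHP21}. Our contributions are the following proofs.

\begin{itemize}
\item \emph{Quantity-Based Pricing.} We derive the main theorem of
\cite{ZAHP19}, together with its social cost counterpart
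\cite[Proposition~6]{ZAHP19}, from one inequality (Theorem~\ref{thm:main}).
The only analytic fact used is that a continuous function attains its minimum
on a compact set. The result holds whenever the aggregate AoI cost is
continuous and bounded below, and the operational cost starts at zero and is
nondecreasing and unbounded. Ties favor the source, as in \cite{ZAHP19}.

\item \emph{Time-Dependent Pricing.} For an increasing convex AoI cost and an
increasing operational cost, we reprove the single-update result
\cite[Theorem~2]{ZAHP19}. Grouping the odd and the even intervals between
updates replaces an induction (Theorem~\ref{thm:time}).
\end{itemize}

Section~\ref{sec:related} reviews the earlier proofs, and
Section~\ref{sec:model} sets up the game. Sections~\ref{sec:time}
and~\ref{sec:quantity} treat the two kinds of pricing.
Section~\ref{sec:prop} records two consequences, Section~\ref{sec:num} gives
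examples, and Section~\ref{sec:concl} concludes. The entire proof of the main
theorem consists of Lemma~\ref{lem:exist} and Section~\ref{sec:quantity}.

\section{Related Work}\label{sec:related}

Several papers study payments for fresh data. In \cite{WD}, Wang and Duan
used dynamic prices to control the AoI. In \cite{ZAWB}, Zhang \emph{et al.}
designed mechanisms for acquiring fresh data. In \cite{Kaswan}, Kaswan
\emph{et al.} studied subscriptions in gossip networks.

Selling at marginal cost and collecting the buyer's surplus through a fee is
a standard device in economics, analyzed by Oi \cite{Oi}. The nonlinear
version, in which the buyer pays the production cost plus a constant, appears
in the literature on vertical contracts, e.g., \cite{OS,BW}. Recently,
S.~Zhang, Liu, and Wang \cite[Proposition~5.2]{ZLW} placed such a fee on the
first purchase to extract the surplus from costless reports in a search
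model.

The closest works are \cite{ZAHP19} and its journal version \cite{ZAHP21},
which allows any increasing AoI cost.\footnote{Statement and equation numbers
refer to the arXiv versions.} Both bound the profit by comparing the
destination's choice with buying nothing (see \cite[Lemma~1]{ZAHP21}). We
keep that one-line step and simplify the proof that the bound is attained.
These papers offer two routes to attainment.

The first route \cite[Lemma~2 and Propositions~2--4]{ZAHP19} obtains equal
spacing from the Karush--Kuhn--Tucker conditions and characterizes the
solutions of a bilevel program. It then locates the number of updates by a
convex relaxation and rounding, and defines prices recursively with a small
perturbation.

The second route uses a subscription, that is, a fee plus a flat rate per
update \cite[Proposition~5]{ZAHP21}. A subscription becomes quantity-based
when its fee is added to the first price, so it is the nearest relative of
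our tariff. One must, however, find a flat rate at which the destination
demands the socially optimal number of updates. Such a rate exists in that
model because the least AoI cost is convex in the number of updates. Passing
on the operational cost itself removes this step, and it works even where no
suitable flat rate exists (Example~\ref{ex:peak}).

\section{System Model}\label{sec:model}

\subsection{System Overview}

\subsubsection{Updates}
A source serves a destination during $[0,T]$, where $T>0$. An \emph{update
policy} is a finite list $\cS=(S_1,\dots,S_K)$ with
$0\le S_1\le\dots\le S_K\le T$, and we write $|\cS|=K$. The policies with $K$
updates form a compact set $\Phi^K$. The policy with no updates is
$\emptyset$. With $S_0=0$ and $S_{K+1}=T$, the interarrival times are
$x_k=S_k-S_{k-1}$ for $1\le k\le K+1$.

\subsubsection{Costs}
The source bears an operational cost $C(|\cS|)$, and the destination bears an
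aggregate AoI cost $\Gamma(\cS)$. Their sum is the \emph{social cost}, and a
policy that minimizes it is a \emph{social optimum}. In \cite{ZAHP19}, $C$ is
increasing and convex with $C(0)=0$, and
\begin{equation}\label{eq:gamma}
\Gamma(\cS)=\sum_{k=1}^{K+1}F(x_k),\qquad F(x)=\int_0^x f(t)\,dt,
\end{equation}
where the AoI cost $f$ is increasing and convex. The main theorem needs only
the following.

\begin{assumption}\label{as}
The function $\Gamma$ is bounded below on the set of all policies and is
continuous on each $\Phi^K$. The function $C$ is nondecreasing and unbounded,
with $C(0)=0$.
\end{assumption}

The model of \cite{ZAHP19} satisfies Assumption~\ref{as}. Indeed, $F$ is
continuous, $\Gamma\ge Tf(0)$, and a convex nondecreasing function that is
not constant is unbounded.

\begin{lemma}\label{lem:exist}
Under Assumption~\ref{as}, a social optimum exists.
\end{lemma}

\begin{proof}
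For all large $K$, every policy in $\Phi^K$ has a higher social cost than
$\emptyset$. On each of the finitely many remaining compact sets $\Phi^K$,
the social cost is continuous and so attains a minimum.
\end{proof}

\subsubsection{Prices}
A \emph{pricing scheme} charges $p(t,k)\ge0$ for the $k$th update if it is
requested at time $t$. The total payment is
$P(\cS)=\sum_{k=1}^{|\cS|}p(S_k,k)$, so $P(\emptyset)=0$. A scheme is
\emph{time-dependent} if it depends only on $t$, and \emph{quantity-based} if
it depends only on $k$.

\subsection{Stackelberg Game}

In Stage~I, the source, knowing $\Gamma$ and $C$, announces a scheme $p$. In
Stage~II, the destination chooses a \emph{best response}, which is a policy
minimizing its \emph{overall cost} $\Gamma(\cS)+P(\cS)$. We call a scheme
together with a best response to it an \emph{outcome}. The source's
\emph{profit} in that outcome is
\begin{equation}
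P(\cS)-C(|\cS|).
\end{equation}

An outcome, or its scheme, is \emph{optimal} within a class of schemes if no
outcome of that class has a higher profit. Thus ties favor the source, as
they do in the bilevel program \cite[Eq.~(16)]{ZAHP19}.
Proposition~\ref{prop:ties} describes what happens without this convention.

\section{Time-Dependent Pricing Scheme}\label{sec:time}

This section is not used in the proof of the main theorem. Throughout it,
$\Gamma$ is given by \eqref{eq:gamma} with $f$ strictly increasing and
convex. Put
\[
D=F(T)-2F(T/2)>0.
\]

\subsection{Destination's Response in Stage II}

Following \cite{ZAHP19}, for $x,y\ge0$ with $x+y\le T$ let
\begin{align*}
DF(x,y)&=F(x+y)-F(x)-F(y)\\
&=\int_0^x[f(t+y)-f(t)]\,dt.
\end{align*}
The first expression is symmetric. The second is nonnegative, convex in $y$,
and zero at $y=0$. A convex function $h$ with $h(0)=0$ satisfies
$h(u)+h(v)\le h(u+v)$ for $u,v\ge0$. Hence $DF$ is superadditive in each
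argument.

\begin{lemma}\label{lem:parity}
A best response to a time-dependent scheme pays at most $D$.
\end{lemma}

\begin{proof}
Dropping the $k$th update saves $p(S_k)$, changes no other price, and raises
$\Gamma$ by $DF(x_k,x_{k+1})$. A best response therefore has
$p(S_k)\le DF(x_k,x_{k+1})$. Let $A$ and $B$ be the sums of the $x_k$ over
odd and even $k$, respectively, so that $A+B=T$. Consecutive indices have
opposite parity, and so
\begin{align*}
P(\cS)&\le\sum_{k=1}^{K}DF(x_k,x_{k+1})
\le\sum_{i\text{ odd}}\ \sum_{j\text{ even}}DF(x_i,x_j)\\
&\le DF(A,B)=F(T)-F(A)-F(B)\le D.
\end{align*}
The second inequality uses symmetry and nonnegativity, the third uses
superadditivity, and the last uses the convexity of $F$.
\end{proof}

The bound on $p(S_k)$ comes from \cite[Lemma~1]{ZAHP19}. The grouping by
parity does in one step what the induction in \cite[Example~1]{ZAHP19} does
by repeatedly merging the first interval into the third.

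\subsection{Source's Pricing in Stage I}

\begin{theorem}[Single Update]\label{thm:time}
Let $f$ be strictly increasing and convex, and let $C$ be strictly increasing
with $C(0)=0$ and $C(1)\le D$. The maximum profit of time-dependent pricing
is $D-C(1)$. It is attained by the constant price $D$ with one update at
$T/2$. Every optimal time-dependent outcome has exactly one update, except
that selling nothing is also optimal when $C(1)=D$.
\end{theorem}

\begin{proof}
Under the constant price $D$, a best response exists by
Lemma~\ref{lem:exist}, applied with $KD$ in place of $C(K)$. It has at most
one update by Lemma~\ref{lem:parity}. Buying nothing costs $F(T)$. One update
at time $s$ costs $F(s)+F(T-s)+D\ge F(T)$, with equality at $s=T/2$. So the
update at $T/2$ is a best response, and its profit is $D-C(1)\ge0$.

By Lemma~\ref{lem:parity}, an outcome with $K\ge1$ updates earns at most
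$D-C(K)$, which is less than $D-C(1)$ when $K\ge2$. An outcome with no update
earns zero.
\end{proof}

The condition $C(1)\le D$ is \cite[Assumption~1]{ZAHP19}. If it fails,
Lemma~\ref{lem:parity} shows that every sale loses money, and it is optimal
to sell nothing.

\section{Quantity-Based Pricing Scheme}\label{sec:quantity}

We now prove the main theorem, using only Assumption~\ref{as}. By
Lemma~\ref{lem:exist}, we may define
\begin{equation}\label{eq:pi}
\Pi^*=\Gamma(\emptyset)-\min_{\cS}\,[\Gamma(\cS)+C(|\cS|)].
\end{equation}
In other words, every policy $\cS$ satisfies
\begin{equation}\label{eq:key}
\Gamma(\emptyset)\le\Gamma(\cS)+C(|\cS|)+\Pi^*,
\end{equation}
with equality exactly at the social optima. Taking $\cS=\emptyset$ gives
$\Pi^*\ge0$. The \emph{cost-plus-fee} scheme is
\begin{equation}\label{eq:q}
q^*(k)=\begin{cases}
C(1)+\Pi^*, & k=1,\\
C(k)-C(k-1), & k\ge2.
\end{cases}
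\end{equation}
It is quantity-based, and its prices are nonnegative.

\subsection{Destination's Response in Stage II}

\begin{lemma}\label{lem:accept}
Every social optimum is a best response to $q^*$ and yields profit $\Pi^*$.
\end{lemma}

\begin{proof}
A nonempty policy $\cS$ pays $C(|\cS|)+\Pi^*$. It therefore yields profit
$\Pi^*$, and its overall cost is the right side of \eqref{eq:key}. The
overall cost of $\emptyset$ is the left side. So no policy costs less than
$\Gamma(\emptyset)$, and every social optimum costs exactly that. If
$\emptyset$ is itself a social optimum, its profit is $0=\Pi^*$.
\end{proof}

\subsection{Source's Pricing in Stage I}

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumption~\ref{as}, the maximum profit over all outcomes of all
schemes $p(t,k)$ is $\Pi^*$, and the quantity-based scheme $q^*$ attains it.
Hence every optimal quantity-based scheme is optimal among all schemes
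$p(t,k)$. Moreover, every outcome with profit $\Pi^*$ minimizes the social
cost.
\end{theorem}

\begin{proof}
A best response $\cS$ to any scheme costs the destination no more than
$\emptyset$ does. Together with \eqref{eq:key}, this gives
\begin{equation}\label{eq:chain}
\Gamma(\cS)+P(\cS)\le\Gamma(\emptyset)\le\Gamma(\cS)+C(|\cS|)+\Pi^*.
\end{equation}
Thus $P(\cS)-C(|\cS|)\le\Pi^*$, and equality forces $\cS$ to be a social
optimum. By Lemma~\ref{lem:accept}, $q^*$ attains the bound.
\end{proof}

Theorem~\ref{thm:main} contains both Theorem~3 and Proposition~6 of
\cite{ZAHP19}. The proof is short because, under $q^*$, the destination's
incentive constraints are the inequalities \eqref{eq:key}, and these hold by
the definition of $\Pi^*$.

\section{Properties}\label{sec:prop}

Neither result in this section is needed for Theorem~\ref{thm:main}. The
first shows that no scheme can attain a positive maximum without a tie, and
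that an arbitrarily small discount removes the dependence on tie-breaking.

\begin{proposition}[Ties]\label{prop:ties}
Let Assumption~\ref{as} hold, and let $\Pi^*>0$. In every outcome with profit
$\Pi^*$, buying nothing is also a best response. If $q^*(1)$ is lowered by
$\epsilon\in(0,\Pi^*]$, then the best responses are exactly the social
optima, and each yields profit $\Pi^*-\epsilon$.
\end{proposition}

\begin{proof}
Profit $\Pi^*$ forces equality throughout \eqref{eq:chain}, which proves the
first claim. After the discount, a nonempty policy yields profit
$\Pi^*-\epsilon$. By \eqref{eq:key}, its overall cost is at least
$\Gamma(\emptyset)-\epsilon$, with equality exactly when it is a social
optimum. Social optima exist, and they are nonempty because $\Pi^*>0$. The
empty policy still costs $\Gamma(\emptyset)$.
\end{proof}

The second result recovers the description of all optimal quantity-based
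prices in \cite[Proposition~2]{ZAHP19}. Let $g(K)$ be the minimum of $\Gamma$
on $\Phi^K$.

\begin{proposition}[All Optimal Prices]\label{prop:all}
Let Assumption~\ref{as} hold, and let a quantity-based scheme charge $Q(K)$
in total for $K$ updates. The scheme is optimal if and only if
\begin{equation}\label{eq:all}
Q(K)\ge g(0)-g(K)\quad\text{for all }K\ge0,
\end{equation}
with equality at some minimizer $K^*$ of $g+C$.
\end{proposition}

\begin{proof}
By \eqref{eq:chain}, the scheme is optimal exactly when some social optimum
has overall cost $\Gamma(\emptyset)=g(0)$ and no policy costs less. The least
overall cost on $\Phi^K$ is $g(K)+Q(K)$. The social optima are the minimizers
of $\Gamma$ on the sets $\Phi^{K^*}$ for which $K^*$ minimizes $g+C$. The
claim follows.
\end{proof}

When $\Gamma$ has the form \eqref{eq:gamma} with $f$ nondecreasing, $F$ is
convex. Jensen's inequality then shows that equal spacing minimizes $\Gamma$
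on $\Phi^K$, so that
\begin{equation}\label{eq:g}
g(K)=(K+1)F\!\left(\frac{T}{K+1}\right).
\end{equation}
This recovers the schedule found in \cite{ZAHP19}.

\section{Numerical Examples}\label{sec:num}

\begin{example}\label{ex:quad}
Take $T=30$, $f(t)=t^2$, and $C(K)=6K^3$, which lie in the parameter range
simulated in \cite{ZAHP19}. By \eqref{eq:g}, $g(K)=9000/(K+1)^2$.
Table~\ref{tab} lists the costs for $K\le4$, and $C(K)\ge750$ for $K\ge5$.
Hence the social optimum has three updates, and $\Pi^*=8275.5$. Optimal
time-dependent pricing earns $D-C(1)=6744$.
\end{example}

\begin{table}[t]
\centering
\caption{Least costs with $K$ updates in Example~\ref{ex:quad}}
\label{tab}
\begin{tabular}{crrr}
\toprule
$K$ & Social cost & Price $q^*(K)$ & Overall cost under $q^*$\\
\midrule
0 & 9000  & --     & 9000\\
1 & 2256  & 8281.5 & 10531.5\\
2 & 1048  & 42     & 9323.5\\
3 & 724.5 & 114    & 9000\\
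4 & 744   & 222    & 9019.5\\
\bottomrule
\end{tabular}
\end{table}

The next example satisfies Assumption~\ref{as} but lies outside the models of
\cite{ZAHP19,ZAHP21}. It shows that the route through subscriptions needs
more structure than our proof does.

\begin{example}\label{ex:peak}
Take $T=12$ and $C(K)=\max\{K,7K-12\}$. Let the destination care about its
peak age:
\[
\Gamma(\cS)=\min\Bigl\{10,\ 6\bigl(\max_k x_k-3\bigr)^+\Bigr\}.
\]
For $K=0,1,2,3$, the values of $g$ are $10,10,6,0$, and the least social
costs are $10,11,8,9$. For $K\ge4$, the social cost is at least $16$. Thus
$\Pi^*=2$, and the prices $q^*=(3,1,7,7,\dots)$ attain it.

Suppose that a subscription with fee $a\ge0$ and flat rate $b\ge0$ also
earned $2$. By Theorem~\ref{thm:main}, it would sell two updates at an
overall cost of $10$, with $a+2b=4$. But three equally spaced updates would
then have overall cost $a+3b\le6$, a contradiction. So no subscription is
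optimal.
\end{example}

\section{Conclusions}\label{sec:concl}

In the finite-horizon market with one destination and known costs, the
optimality of quantity-based pricing follows from passing the operational
cost on to the destination and adding a fee. Convexity helps to compute the
resulting schedule, but the optimality theorem does not depend on it. The
argument does depend on the source knowing the destination's cost, and on the
fee having the same value whenever it is paid. It therefore does not address
private information or the discounted model of \cite{ZAHP21}.

\end{document}
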